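# A necessary and sufficient two-scale criterion for Poincaré, log-Sobolev and Φ-Sobolev inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{P_y\}$ be a Markov kernel and $\rho$ a mixing distribution. Srinivasan (2025) gave sufficient conditions for the mixture and the joint distribution to inherit a Φ-Sobolev inequality. We give a condition that is necessary and sufficient for this to hold uniformly over $\rho$. It determines the worst-case constant up to a factor independent of the dimensions and of Φ, and it shows that mixing distributions carried by curves are extremal up to that factor.

We also obtain verifiable criteria. A first moment of the score suffices for the joint Poincaré inequality, and a Rényi bound of a single order suffices for the log-Sobolev inequality of the mixture. Finally, we determine for which Φ the earlier exchange criterion is sufficient. It fails for the log-Sobolev inequality.

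## 1 Introduction

Each step of a Markov chain Monte Carlo (MCMC) algorithm replaces the current law $\rho$ by a mixture $\int P_y\,d\rho(y)$. If Poincaré or log-Sobolev inequalities survive this operation, then averages computed from the chain concentrate. This paper identifies the kernels for which they survive.

### 1.1 Contributions to two-scale criteria

Suppose that $\rho$ and all the $P_y$ satisfy a given functional inequality. We study two questions.

- **Q1.** Exactly which kernels pass the inequality to the joint distribution, uniformly in $\rho$?
- **Q2.** Exactly which kernels pass it to the mixture?

Sufficient conditions for the log-Sobolev inequality go back to [BB, OR, GOVW]. For the Poincaré inequality they appear in [MHWBJ, GLR]. The closest work is that of Srinivasan [Sri], who unified these conditions through Φ-entropies. His hypotheses are a variance bound on the score $\nabla_y\log p_y$, a sub-Gaussian bound on it, or a gradient "exchange" inequality. The recent transfer theorem of Andrieu and Power [AP] also rests on the score variance.

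A second line of work uses divergences between components. Chen, Chewi and Niles-Weed [CCN] assume moment bounds on pairwise $\chi^2$ divergences. For Langevin kernels, Lu [Lu] combines a transport inequality with a quadratic bound on the Rényi divergence of order 2, after smoothing until the quadratic coefficient is small.

All of these conditions are sufficient ones. Our results are as follows.

1. Theorem 3.1 answers Q1 and Q2 with a necessary and sufficient criterion, for every admissible Φ.
2. Theorem 3.2 weakens the score hypothesis for the joint distribution. In the Poincaré case, the second moment is replaced by the first.
3. Theorem 3.3 gives criteria for the mixture that need no differentiability and no smallness. The Poincaré and log-Sobolev mixture bounds of [Sri] are limiting cases, with the same constants.
4. Proposition 3.4 shows that part 1 of Theorems 3.1 and 3.2 of [Sri] is false for $\Phi(t)=t\log t$, and identifies the Φ for which a version of it holds.

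Theorem 3.1 resembles the localization method of convex geometry [KLS], but no log-concavity is assumed. Its proof takes infima over paths, a device from the theory of upper gradients [HK]. It also uses Maz'ya's level-set truncation, in the form developed for Beckner-type inequalities in [BCR].

### 1.2 Consequences for MCMC

Section 4 iterates the explicit bounds along a chain. This gives log-Sobolev and concentration inequalities, uniform in time, for a class of chains with state-dependent noise. Their scores are not sub-Gaussian.

## 2 Background

**Notation.** We write $\pi[f]=\int f\,d\pi$ and $\|f\|_\pi=\pi[f^2]^{1/2}$. The class $\mathcal C$ consists of bounded $C^1$ functions with bounded gradient. The symbols $C$, $\lesssim$ and $\asymp$ refer to universal constants. In particular, these do not depend on Φ or on any dimension.

### 2.1 Functional inequalities

Call Φ *admissible* if it is $C^2$ on an open interval $I$, $\Phi''>0$, and $1/\Phi''$ is concave. Following [Cha], let $C_\Phi(\pi)\in[0,\infty]$ be the least $c$ such that
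$$J^\Phi_\pi[g]:=\pi[\Phi(g)]-\Phi(\pi[g])\le \frac c2\,\pi\big[\Phi''(g)|\nabla g|^2\big]$$
for all $g\in\mathcal C$ with values in a compact subinterval of $I$. The choices $t^2$ and $t\log t$ give the Poincaré constant $C_P$ and the log-Sobolev constant $C_{LS}$.

Let $\theta$ be a primitive of $\sqrt{\Phi''}$, and let $\mathrm{Br}(s,t)=\Phi(s)-\Phi(t)-\Phi'(t)(s-t)$. Our criteria depend on Φ only through its *index*
$$\tau=\sup_{s\ne t}\frac{2\,\mathrm{Br}(s,t)}{(\theta(s)-\theta(t))^2}\in[1,\infty].$$
By formula (10) below, the index is $1$ for $t^2$, is $1/(2-p)$ for $t^{2/p}$ with $1\le p<2$, and is $\infty$ for $t\log t$.

### 2.2 Distances between probability measures

The Hellinger angle and the Rényi divergence of order $1+\lambda$, $\lambda>0$, are
$$\mathsf H(\pi,\pi')=\arccos\int\sqrt{d\pi\,d\pi'},\qquad \mathsf R_{1+\lambda}(\pi\|\pi')=\frac1\lambda\log\pi\Big[\Big(\frac{d\pi}{d\pi'}\Big)^{\lambda}\Big].$$
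The latter is infinite unless $\pi\ll\pi'$. We also use the entropy inequality
$$\pi[gh]\le \mathrm{Ent}_\pi[g]+\pi[g]\log\pi[e^h]\qquad(g\ge0).$$

## 3 Two-scale criteria along curves

### 3.1 Problem setup

Let $\mathbf P=\{P_y\}_{y\in\mathbb R^d}$ be probability measures on $\mathbb R^n$, with $y\mapsto P_y$ weakly continuous. Densities are not required. For a probability measure $\rho$ on $\mathbb R^d$, the mixture and the joint distribution are
$$\mu=\rho\mathbf P=\int P_y\,d\rho(y),\qquad \nu(dx,dy)=P_y(dx)\rho(dy).$$
The joint distribution is itself a mixture: $\nu=\rho\widetilde{\mathbf P}$ for the *lifted kernel* $\widetilde P_y=P_y\otimes\delta_y$. This kernel is weakly continuous, and $C_\Phi(\widetilde P_y)=C_\Phi(P_y)$.

Fix an admissible Φ with index $\tau$, and put $\beta=\sup_yC_\Phi(P_y)$. Each $f\in\mathcal C$ gives three bounded continuous functions,
$$m(y)=P_y[f],\qquad N(y)=\|f\|_{P_y},\qquad D(y)=P_y[|\nabla f|^2]^{1/2}.$$

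### 3.2 Main results

In the following criteria, $U$ ranges over the real numbers with $1\le U\le\tau$.

**Path criterion, $\mathsf{Path}(b,r)$.** For all $f\in\mathcal C$, all $U$, and all $(r/\sqrt U)$-Lipschitz curves $\gamma:[0,U]\to\mathbb R^d$,
$$\sqrt U\,\|f-m(\gamma_U)\|_{P_{\gamma_0}}\le b\Big(D(\gamma_0)+\int_0^Ue^tD(\gamma_t)\,dt+e^UD(\gamma_U)\Big).$$

**Score tail criterion, $\mathsf{Tail}(L)$.** The $P_y$ have densities $p_y(x)>0$ with respect to a fixed σ-finite measure, and these are $C^1$ in $y$. For all $y$, all unit vectors $u$ and all $U$,
$$P_y\Big[\big(|\langle u,\nabla_y\log p_y\rangle|-L\sqrt U\big)_+\Big]\le Le^{-U}.$$

**Rényi criterion, $\mathsf{Ren}(\lambda,A,B)$.** For all $y,y'$,
$$\mathsf R_{1+\lambda}(P_y\|P_{y'})\le A+B|y-y'|^2.$$

Here $r,L,B>0$ and $b,A\ge0$.

#### 3.2.1 Some remarks

The criteria of [Sri] assume that one may differentiate under the integral sign. With $h_u=\langle u,\nabla_y\log p_y\rangle$, they read:

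- $\mathsf{Exc}(L)$: $|\nabla m|\le LD$ for all test functions $f$.
- $\mathsf{Var}(L)$: $P_y[h_u^2]\le L^2|u|^2$ for all $y,u$.
- $\mathsf{MGF}(L)$: $P_y[e^{h_u}]\le e^{L^2|u|^2/2}$ for all $y,u$.

Like $\mathsf{Exc}$, the path criterion involves test functions but no mixing distribution. The criteria $\mathsf{Tail}$ and $\mathsf{Ren}$ involve neither.

Integrating the sub-Gaussian tail bound shows that $\mathsf{MGF}(L)$ implies $\mathsf{Tail}(\sqrt2L)$ for every Φ. When $\tau=1$, the first-moment bound $P_y[|h_u|]\le L|u|$ already implies $\mathsf{Tail}(eL)$.

#### 3.2.2 Main theorems

For $\alpha>0$ define
$$K(\alpha)=\sup\{C_\Phi(\rho\mathbf P):C_\Phi(\rho)\le\alpha\}.$$
Let $K_1(\alpha)$ be the supremum of $C_\Phi(\rho\mathbf P)$ over the measures $\rho=\gamma_\#\sigma$, where $\gamma:\mathbb R\to\mathbb R^d$ is 1-Lipschitz and $\sigma$ is a probability measure on $\mathbb R$ with $C_\Phi(\sigma)\le\alpha$. Let $b_*(r)$ be the least $b$ for which $\mathsf{Path}(b,r)$ holds. Each of these quantities may be infinite.

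**Theorem 3.1.** *In the setup of Section 3.1, the following hold for every admissible Φ and every $\alpha>0$.*

1. *The path criterion determines the worst-case constant:*
$$K(\alpha)\asymp K_1(\alpha)\asymp\beta+b_*(\sqrt\alpha)^2.$$
2. *If $\mathsf{Path}(b,r)$ holds and $C_\Phi(\rho)\le\alpha$, then*
$$C_\Phi(\mu)\lesssim\beta+b^2\Big(1+\frac\alpha{r^2}\Big).$$
3. *Both statements hold for the joint distribution, with $\widetilde{\mathbf P}$ in place of $\mathbf P$.*

Thus a bound for one-dimensional mixing distributions at a single scale $\alpha_0$ gives, for every $\rho$ with $C_\Phi(\rho)<\infty$,
$$C_\Phi(\rho\mathbf P)\lesssim K_1(\alpha_0)\big(1+C_\Phi(\rho)/\alpha_0\big).$$
Necessity concerns bounds that are uniform in $\rho$. An individual mixture can satisfy the inequality even when the criterion fails.

The next two theorems give verifiable conditions. In both, $C_\Phi(\rho)\le\alpha$ and $\beta<\infty$.

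**Theorem 3.2.** *If $\mathsf{Tail}(L)$ holds, then*
$$C_\Phi(\nu)\lesssim\alpha+\beta+\alpha\beta L^2.$$
*In particular, for $\Phi(t)=t^2$ this bound holds whenever the densities are positive and $C^1$ in $y$, and $P_y[|h_u|]\le L|u|$ for all $y,u$.*

The joint constant obtained in [Sri] under $\mathsf{Var}(L)$ or $\mathsf{MGF}(L)$ is within a factor 2 of $\alpha+\beta+\alpha\beta L^2$. So the weaker hypothesis costs only a universal factor, which we have not optimized.

**Theorem 3.3.**

1. *If $\mathsf{Ren}(\lambda,A,B)$ holds for some $\lambda\in(0,1]$, then*
$$C_\Phi(\mu)\lesssim\lambda^{-3}e^A\beta(1+B\alpha).$$
2. *Let $\Phi(t)=t^2$. If $\mathsf H(P_y,P_{y'})\le\vartheta<\pi/2$ whenever $|y-y'|\le r$, then*
$$C_P(\mu)\le\beta+\beta\tan^2\vartheta\,\Big(1+\frac{2\sqrt\alpha}r\Big)^2.$$
3. *Let $\Phi(t)=t\log t$. If $\mathsf{Ren}(\lambda,0,B)$ holds for some $\lambda>0$, then*
$$C_{LS}(\mu)\le\beta\Big(1+\frac{1+2B\alpha}\lambda\Big).$$

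#### 3.2.3 Comparison with the earlier criteria

Under $\mathsf{Var}(L)$, part 2 of Theorem 3.3 applies with $\vartheta=Lr/2$ for all small $r$. Under $\mathsf{MGF}(L)$, part 3 applies with $B=(1+\lambda)L^2/2$ for every $\lambda$. Both implications are recalled in Section 5.1.5. Letting $r\to0$ or $\lambda\to\infty$ gives exactly the constant $\beta+\alpha\beta L^2$ of [Sri, Theorem 3.2, parts 2 and 3].

For the exchange criterion there is a dichotomy.

**Proposition 3.4.**

1. *If $\tau<\infty$, then $\mathsf{Exc}(L)$ and $C_\Phi(\rho)\le\alpha$ imply $C_\Phi(\mu)\le\tau(\beta+\alpha L^2)$.*
2. *There is a kernel on $\mathbb R$ with smooth positive densities and $C_{LS}(P_y)\le1$, satisfying $\mathsf{Var}$ and $\mathsf{Exc}$, with the following property. For $\rho=\mathcal N(0,1)$, one has $C_\Phi(\mu)=C_\Phi(\nu)=\infty$ whenever $\tau=\infty$.*

The argument for general Φ in [Sri] uses the inequality $\Phi''(P_y[g])\,P_y[|\nabla g|^2]\le P_y[\Phi''(g)|\nabla g|^2]$, which fails for $t\log t$. The $\mathsf{Var}$ and $\mathsf{MGF}$ parts of the theorems there do not rely on this step.

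### 3.3 Examples

#### 3.3.1 Infinite Fisher information

On $\mathbb R$, let
$$p_y(x)\propto e^{-x^2/2}\big(2+\sin(ye^{x^2/3})\big).$$
By bounded perturbation, $C_P(P_y)\le3$. The score is $O(e^{x^2/3})$ uniformly in $y$, so its first moment is bounded. At $y=0$ it equals $\frac12e^{x^2/3}$ minus a constant, which has infinite variance. Hence $\mathsf{Var}$ fails, while Theorem 3.2 gives $C_P(\nu)\lesssim1+C_P(\rho)$.

#### 3.3.2 State-dependent Gaussian noise

Let $P_y=\mathcal N(T(y),\Sigma(y))$, as in an Euler scheme with multiplicative noise. Assume that $s\,\mathrm{Id}\preceq\Sigma\preceq ks\,\mathrm{Id}$, that $T$ is $L_T$-Lipschitz, and that $\Sigma$ is $L_\Sigma$-Lipschitz in Frobenius norm. Choose $\lambda>0$ with $\delta:=1-\lambda(k-1)>0$.

Use primes for values at $y'$, and let $1+h_i$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. A Gaussian integral gives
$$\mathsf R_{1+\lambda}(P_y\|P_{y'})=\frac{1+\lambda}2\Big|\big((1+\lambda)\Sigma'-\lambda\Sigma\big)^{-1/2}(T-T')\Big|^2-\frac1{2\lambda}\sum_i\big(\log(1-\lambda h_i)+\lambda\log(1+h_i)\big).$$
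Since $x-\log(1+x)\le x^2/(2\min\{1,1+x\})$, the criterion $\mathsf{Ren}(\lambda,0,B)$ holds with
$$B=\frac{(1+\lambda)L_T^2}{2s\delta}+\Big(\frac\lambda\delta+k\Big)\frac{L_\Sigma^2}{4s^2}.$$
Also $\beta\le ks$, so Theorem 3.3 gives a dimension-free log-Sobolev inequality for the mixture. In contrast, $\mathsf{MGF}$ fails wherever $\Sigma$ has a nonzero derivative, because the score is then quadratic in $x$.

## 4 Applications to MCMC

Let $n=d$ and $\rho_j=\rho_0\mathbf P^j$, with $C_{LS}(\rho_0)<\infty$. Suppose that $C_{LS}(P_y)\le\beta$, that $\mathsf{Ren}(\lambda,0,B)$ holds, and that $q:=2B\beta/\lambda<1$. Iterating part 3 of Theorem 3.3 gives
$$C_{LS}(\rho_j)\le\alpha_j:=q^jC_{LS}(\rho_0)+\frac{\beta(1+1/\lambda)}{1-q}.$$
Let $\widehat F$ be the average of a 1-Lipschitz function over the $j$-th iterates of $M$ independent chains. Herbst's argument [BGL14, Proposition 5.4.1] yields
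$$\mathbb P(\widehat F-\mathbb E\widehat F>t)\le e^{-Mt^2/(2\alpha_j)}.$$
For the kernel of Section 3.3.2, with $\beta=ks$,
$$q=\frac{k(1+1/\lambda)L_T^2}\delta+\Big(\frac1\delta+\frac k\lambda\Big)\frac{kL_\Sigma^2}{2s}.$$
If $L_T<1$, this is below 1 for a large fixed $\lambda$, provided $k-1$ and $L_\Sigma^2/s$ are small enough in terms of $L_T$ alone.

## 5 Proofs

### 5.1 Proofs of the results in Section 3

We first state two auxiliary propositions, which are proved in Section 5.2. For $0<v\le1$ put
$$\ell(v)=\min\{\tau,\,1+\log(1/v)\}.$$
Then $\ell\ge1$ and $\ell(\sqrt v)\ge\ell(v)/2$. Let $\mathsf S(\pi)$ and $\mathsf F(\pi)$ be the least constants such that, for all $f\in\mathcal C$,
$$\ell(v)\,\pi[\chi(f-\pi[f])^2]\le\mathsf S(\pi)\,\pi[|\nabla f|^2]\quad\text{whenever }0\le\chi\le1,\ \pi[\chi]\le v\le1,$$
$$\ell(v)\,\pi[f^2]\le\mathsf F(\pi)\,\pi[|\nabla f|^2]\quad\text{whenever }\pi(f\ne0)\le v\le\tfrac12.$$
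Here $\chi$ is any Borel function.

**Proposition 5.1.** *For every probability measure $\pi$,*
$$C_\Phi(\pi)\asymp\mathsf S(\pi)\asymp\mathsf F(\pi),\qquad C_P(\pi)\le C_\Phi(\pi)\le\tau C_P(\pi),$$
*where the last inequality is asserted for finite $\tau$.*

**Proposition 5.2.** *Let $m$ and $D\ge0$ be bounded continuous functions on $\mathbb R^d$, and let $a,a'\ge0$. Suppose that every 1-Lipschitz curve $\gamma:[0,T]\to\mathbb R^d$ with $T\le r$ satisfies*
$$|m(\gamma_0)-m(\gamma_T)|\le a\big(D(\gamma_0)+D(\gamma_T)\big)+a'\int_0^TD(\gamma_t)\,dt.$$
*Then there is a bounded Lipschitz function $G$ with $|G-m|\le aD$ everywhere and $|\nabla G|\le(a'+2a/r)D$ Lebesgue-almost everywhere.*

We use three routine approximations. They are valid for singular measures too.

- The inequalities above apply to truncations $\min\{(f-s)_+,t\}$ and, for $s\ge0$, $\min\{(|f|-s)_+,t\}$. The gradient is counted only where the truncation lies strictly between $0$ and $t$. To see this, approximate by smooth functions of $f$ whose derivatives have compact support in that range.
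- They apply to a bounded Lipschitz $G$ and its truncations, with $|\nabla G|$ replaced by any bounded continuous $h$ such that $|\nabla G|\le h$ Lebesgue-almost everywhere. Indeed, the mollifications $G_j$ converge uniformly, and $\limsup_j|\nabla G_j|\le h$ everywhere.
- A 1-Lipschitz pushforward does not increase $C_\Phi$, as one sees by mollifying the map.

The triangle inequality gives, whenever $0\le\chi\le1$ and $\pi[\chi]\le v$,
$$\|\sqrt\chi f\|_\pi\le\Big(\frac{\mathsf S(\pi)\,\pi[|\nabla f|^2]}{\ell(v)}\Big)^{1/2}+\sqrt v\,|\pi[f]|.\tag{1}$$
In particular, let $Q\le\pi$ be a measure of mass at least $1-v$. Taking $\chi=1-dQ/d\pi$ gives
$$(1-\sqrt v)\|f\|_\pi\le\|f\|_Q+\Big(\frac{\mathsf S(\pi)\,\pi[|\nabla f|^2]}{\ell(v)}\Big)^{1/2}.\tag{2}$$

#### 5.1.1 Proof of Theorem 3.1

**Sufficiency (part 2).** We may assume $\beta<\infty$, and by rescaling $y$ we may assume $r=1$. Let $f\in\mathcal C$ satisfy $\mu(f\ne0)\le v\le\frac12$. Put
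$$V=\ell(v),\qquad\mathcal E=\mu[|\nabla f|^2]=\rho[D^2].$$
Since $\mu[f^2]=\rho[N^2]$, by Proposition 5.1 it suffices to prove
$$V\rho[N^2]\lesssim\big(\beta+b^2(1+\alpha)\big)\mathcal E.\tag{3}$$

Let $E=\{y:P_y(f\ne0)>\sqrt v\}$. By Markov's inequality, $\rho(E)\le\sqrt v$. For $y\notin E$, apply (2) to $P_y$, with $Q$ its restriction to $\{f=0\}$. This gives $N(y)^2\lesssim\beta D(y)^2/V$, and hence
$$\rho[1_{E^c}N^2]\lesssim\beta\mathcal E/V.\tag{4}$$
It remains to treat $E$. Let $C_0$ be a large universal constant, to be fixed below.

*Case 1: $V\le C_0(1+\alpha)$.* We use the path criterion with $U=1$. Constant curves give
$$\|f-m(y)\|_{P_y}\le2eb\,D(y),\qquad\text{so}\qquad N\le|m|+6bD.$$
A 1-Lipschitz curve of duration at most 1 can be extended to $[0,1]$ by holding it at its endpoint. Therefore Proposition 5.2 applies with $a=a'=6b$. It gives $G$ with $|G-m|\le6bD$ and $|\nabla G|\le18bD$.

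Now $N\le|G|+12bD$ and $|\rho[G]|\le\|N\|_\rho+6b\sqrt{\mathcal E}$. Applying (1) to $\rho$, $G$ and $\chi=1_E$, we obtain
$$\|1_EN\|_\rho\le Cb\big(1+\sqrt{\alpha/V}\big)\sqrt{\mathcal E}+v^{1/4}\|N\|_\rho.$$
Combine this with (4), and absorb the last term using $v^{1/4}\le2^{-1/4}$. The result is
$$V\rho[N^2]\lesssim(\beta+b^2V+b^2\alpha)\mathcal E,$$
which proves (3) in this case.

*Case 2: $V>C_0(1+\alpha)$.* Set
$$U=\frac V{C_0(1+\alpha)}\in[1,\tau],\qquad H=N+\frac b{\sqrt U}D.$$
Define
$$G(y)=\inf\Big\{\int_0^Te^tH(\gamma_t)\,dt+e^{T+U}H(\gamma_T)\Big\},$$
where the infimum is over all $T\ge0$ and all $U^{-1/2}$-Lipschitz curves with $\gamma_0=y$. We claim that $G$ is Lipschitz and that
$$0\le G\le e^UH,\qquad|\nabla G|\le\sqrt U\,(G+H),\qquad N\le\frac b{\sqrt U}D+7G.\tag{5}$$

The first bound comes from $T=0$. For the second, prefix a curve starting at $z$ with the segment from $y$ to $z$. With $h=\sqrt U|y-z|$, this gives
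$$G(y)\le e^hG(z)+(e^h-1)\max_{[y,z]}H.$$
Since $G$ and $H$ are bounded and $H$ is continuous, Lipschitz continuity and the gradient bound follow.

For the third bound, take any competing curve. Stop it at a time $T'\le\min\{T,U\}$ and hold it there until time $U$. The path criterion and $|m|\le N$ give
$$N(y)\le\frac b{\sqrt U}D(y)+\int_0^{T'}e^tH(\gamma_t)\,dt+2e^UH(\gamma_{T'}).$$
If $T\le U$, take $T'=T$. Otherwise let $T'$ minimize $H(\gamma_t)$ on $[U-1,U]$, so that
$$e^UH(\gamma_{T'})\le e\int_{U-1}^Ue^tH(\gamma_t)\,dt.$$
In both cases the last two terms total at most $1+2e<7$ times the cost of the curve. This proves (5).

Next we show that $G$ has little mass on $E$. Put $\varepsilon=10^{-4}$ and $w=\|H\|_\rho$. If $w=0$ then (3) is trivial, so assume $w>0$. Let
$$a(t)=\rho[G^21_{G>t}],\qquad t_0=e^{V/8+U}w.$$
By (5), $a(t_0)\le e^{2U}w^2$. Hence $\rho(G>t_0)\le e^{-V/4}\le\frac12$ for large $C_0$. Also $\ell(e^{-V/4})\ge V/4$. For $t\ge t_0$, the definition of $\mathsf F(\rho)$ and (5) give
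$$a(2t)\le4\rho[(G-t)_+^2]\le\frac{32\,\mathsf F(\rho)\,U}V\big(a(t)+w^2\big)\le\varepsilon\big(a(t)+w^2\big).$$
The last step holds for large $C_0$, because $\mathsf F(\rho)\lesssim\alpha$.

Iterating $k=\lceil U\rceil+1$ times yields
$$a(2^kt_0)\le\varepsilon^ke^{2U}w^2+2\varepsilon w^2\le3\varepsilon w^2.$$
Since $\rho(E)\le\sqrt v\le e^{(1-V)/2}$, we get
$$\rho[1_EG^2]\le a(2^kt_0)+4^kt_0^2\rho(E)\le\big(3\varepsilon+4^{U+2}e^{2U+1/2-V/4}\big)w^2\le4\varepsilon w^2.$$
The last step again holds for large $C_0$, because $V\ge C_0U$ and $U\ge1$. This fixes $C_0$.

The third bound in (5) now gives
$$\rho[1_EN^2]\le\frac{2b^2\mathcal E}U+784\,\varepsilon\Big(\rho[N^2]+\frac{b^2\mathcal E}U\Big).$$
Add (4) and absorb the term in $\rho[N^2]$. We obtain $\rho[N^2]\lesssim(\beta/V+b^2/U)\mathcal E$, which is (3).

**Necessity.** We show that there is a universal $C_1\ge1$ such that
$$b_*\big(\sqrt{\alpha/C_1}\big)^2\lesssim K_1(\alpha).\tag{6}$$
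Fix $f$, $U$, an $(r/\sqrt U)$-Lipschitz curve $\gamma:[0,U]\to\mathbb R^d$, and $\eta>0$. Define
$$M=\int_0^Ue^t(D(\gamma_t)+\eta)\,dt,\qquad p(t)=\frac{e^t(D(\gamma_t)+\eta)}M,\qquad w(t)=\frac{e^{2t}}{1+p(t)}.$$
Consider the probability measure
$$\sigma=Z^{-1}\big(\delta_0+w(t)1_{[0,U]}\,dt+e^{2U}\delta_U\big).$$
Its normalizing constant satisfies $e^{2U}\le Z\le2e^{2U}$.

We first bound $C_\Phi(\sigma)$. Let $g\in\mathcal C$, normalized so that $g(U)=0$. Since $p$ is a probability density, $\int_t^Ue^{t-s}(1+p(s))\,ds\le2$. Cauchy–Schwarz then gives
$$e^{2t}g(t)^2\le2\int_t^Ue^{t-s}g'(s)^2w(s)\,ds.$$
It follows that $\sigma[g^2]\le4\sigma[g'^2]$ and $\sup_{[0,U]}g^2\le2Z\sigma[g'^2]$. So if $0\le\chi\le1$ and $\sigma[\chi]\le v$,
$$\sigma[\chi(g-\sigma[g])^2]\le\min\{4,8Zv\}\,\sigma[g'^2].$$
Treating $v\ge1/Z$ and $v<1/Z$ separately, we have
$$(1+\log(1/v))\min\{4,8Zv\}\le8(1+\log Z)\le32U.$$
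Thus $\mathsf S(\sigma)\le32U$. By Proposition 5.1, $C_\Phi(\sigma)\le C_1U$ for a universal $C_1\ge1$.

Now take $r^2=\alpha/C_1$. Rescale the parameter by $t\mapsto rt/\sqrt U$, and extend the curve by constants. This shows that $\gamma_\#\sigma$ is allowed in the definition of $K_1(\alpha)$. Therefore $\pi=\int P_{\gamma_t}\,d\sigma(t)$ satisfies $\mathsf S(\pi)\lesssim K_1(\alpha)$.

The choice of $w$ ensures that $w(t)D(\gamma_t)^2\le Me^tD(\gamma_t)$. Hence
$$\pi[|\nabla f|^2]\le R^2/Z,\qquad R:=D(\gamma_0)+M+e^UD(\gamma_U).$$
Since $\pi\ge P_{\gamma_0}/Z$, we may take $\chi=Z^{-1}dP_{\gamma_0}/d\pi$ and $v=1/Z$ in the definition of $\mathsf S(\pi)$. As $\ell(1/Z)\ge U$, this gives
$$U\|f-\pi[f]\|_{P_{\gamma_0}}^2\le\mathsf S(\pi)R^2.$$
Since $\pi\ge P_{\gamma_U}/2$, we also have
$$|m(\gamma_U)-\pi[f]|^2\le2\,\mathrm{Var}_\pi[f]\le2\mathsf S(\pi)R^2/Z\le\mathsf S(\pi)R^2/U.$$
Combining these two estimates and letting $\eta\to0$ proves (6).

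**Conclusion.** Dirac masses and Lipschitz pushforwards give $\beta\le K_1(\alpha)\le K(\alpha)$. Part 2 gives $K(\alpha)\lesssim\beta+b_*(\sqrt\alpha)^2$. Finally, using (6), then part 2, then (6) again,
$$b_*(\sqrt\alpha)^2\lesssim K(C_1\alpha)\lesssim\beta+b_*\big(\sqrt{\alpha/C_1}\big)^2\lesssim K_1(\alpha).$$
This proves part 1. Part 3 is parts 1 and 2 applied to $\widetilde{\mathbf P}$. ∎

#### 5.1.2 Proof of Theorem 3.2

We verify the path criterion for $\widetilde{\mathbf P}$ with $r=\min\{\sqrt\alpha,1/(2L)\}$. Given $U$ and $\gamma$, let $Q$ be the measure with density
$$\min_{0\le t\le U}e^{t/2}p_{\gamma_t}(x).$$
Then $Q\le e^{t/2}P_{\gamma_t}$ for every $t$, and in particular $Q\le P_{\gamma_0}$.

Let $u_t$ be a unit vector with $\dot\gamma_t=|\dot\gamma_t|u_t$. Since $rL\le\frac12$, for almost every $t$,
$$\frac d{dt}\big(e^{t/2}p_{\gamma_t}\big)\ge-e^{t/2}p_{\gamma_t}\,\frac r{\sqrt U}\big(|\langle u_t,\nabla_y\log p_{\gamma_t}\rangle|-L\sqrt U\big)_+.$$
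Integrate in $t$ and then in $x$. By $\mathsf{Tail}(L)$, the mass of $P_{\gamma_0}-Q$ is at most
$$2e^{U/2}\frac r{\sqrt U}Le^{-U}\le e^{-U/2}.$$

Let $f(x,y)$ be a test function for the lifted kernel. Thus $m(y)=P_y[f(\cdot,y)]$, and $D$ involves the gradient in both variables. Put $g=f(\cdot,\gamma_0)-m(\gamma_U)$. Integrating $\nabla_yf$ along $\gamma$ and using $C_P(P_y)\le\beta$, we get
$$\|g\|_Q\le e^{U/4}\sqrt\beta\,D(\gamma_U)+\frac r{\sqrt U}\int_0^Ue^{t/4}D(\gamma_t)\,dt.$$
Apply (2) to $g$ and $P_{\gamma_0}$ with $v=e^{-U/2}$, noting that $\ell(v)\ge U/2$. This proves $\mathsf{Path}(b,r)$ with $b\lesssim\sqrt\beta+r$. By Theorem 3.1,
$$C_\Phi(\nu)\lesssim\beta+(\beta+r^2)(1+\alpha/r^2)\lesssim\alpha+\beta+\alpha\beta L^2.\qquad∎$$

#### 5.1.3 Proof of Theorem 3.3

**Part 1.** Take $r^2=1/(2B)$. The endpoints $y=\gamma_0$ and $y'=\gamma_U$ of a curve in the path criterion satisfy $\mathsf R_{1+\lambda}(P_y\|P_{y'})\le A+U/2$.

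Let $Q$ be the restriction of $P_y$ to $\{dP_y/dP_{y'}\le e^{A+U}\}$. Then $Q\le e^{A+U}P_{y'}$. By Markov's inequality, $Q$ has mass at least $1-e^{-\lambda U/2}$. Hence (2) gives
$$(1-e^{-\lambda/4})\|f-m(y')\|_{P_y}\le e^{(A+U)/2}\sqrt\beta\,D(y')+C\sqrt{\frac\beta{\lambda U}}\,D(y).$$
Since $\sqrt Ue^{U/2}\le e^U$, the path criterion holds with $b^2\lesssim\lambda^{-3}e^A\beta$. Now apply Theorem 3.1.

**Part 2.** We first recall a bound on the difference of two means, known from [Nis]. Let $\xi,\xi'$ be the square roots of the densities of $P_y,P_{y'}$ with respect to a common measure, and put $c=\langle\xi,\xi'\rangle$. Then
$$c\,(m(y)-m(y'))=\langle(f-m(y'))\xi',\xi\rangle-\langle(f-m(y))\xi,\xi'\rangle.$$
The vector $(f-m(y))\xi$ is orthogonal to $\xi$ and has norm at most $\sqrt\beta D(y)$. So its inner product with $\xi'$ is at most $\sqrt{1-c^2}\sqrt\beta D(y)$ in absolute value. The other term is symmetric. Thus, for $|y-y'|\le r$,
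$$|m(y)-m(y')|\le a\big(D(y)+D(y')\big),\qquad a=\sqrt\beta\tan\vartheta.$$

Let $G$ be given by Proposition 5.2 with $a'=0$. Then
$$\mathrm{Var}_\rho[m]^{1/2}\le\|m-G\|_\rho+\mathrm{Var}_\rho[G]^{1/2}\le a\big(1+2\sqrt\alpha/r\big)\|D\|_\rho.$$
The claim follows from $\mathrm{Var}_\mu[f]=\int\mathrm{Var}_{P_y}[f]\,d\rho+\mathrm{Var}_\rho[m]$.

**Part 3.** We use the following theorem of Bobkov, Gentil and Ledoux [BGL01]. Let $\rho$ be absolutely continuous with $C_{LS}(\rho)\le\alpha$, let $u$ be bounded and measurable, and put
$$Q_tu(y)=\inf_{y'}\big\{u(y')+|y-y'|^2/(2t)\big\}.$$
Then $\|e^{Q_tu}\|_{L^{1+t/\alpha}(\rho)}\le\rho[e^u]$ for all $t>0$.

We may assume that $\rho$ is absolutely continuous. Indeed, convolution with $\mathcal N(0,\varepsilon\,\mathrm{Id})$ increases $C_{LS}$ by at most $\varepsilon$, and the conclusion passes to the limit by weak continuity of the kernel.

Let $g\in\mathcal C$ satisfy $\inf g>0$ and $\mu[g]=1$. Put $M(y)=P_y[g]$, $u=\log M$, and $\mathsf e(y)=\mathrm{Ent}_{P_y}[g]$. With $R=dP_y/dP_{y'}$, we have $M(y')\ge P_y[g/R]$. Jensen's inequality and the entropy inequality give
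$$u(y)-u(y')\le\frac{P_y[g\log R]}{M(y)}\le\frac{\mathsf e(y)}{\lambda M(y)}+B|y-y'|^2.$$
Hence $Q_tu\ge u-\mathsf e/(\lambda M)$ for $t=1/(2B)$.

Put $p=1+t/\alpha$. The entropy inequality and the cited theorem give
$$p\Big(\mathrm{Ent}_\rho[M]-\frac{\rho[\mathsf e]}\lambda\Big)\le\rho[M\,pQ_tu]\le\mathrm{Ent}_\rho[M]+\log\rho[e^{pQ_tu}]\le\mathrm{Ent}_\rho[M].$$
Since $p/(p-1)=1+2B\alpha$, it follows that
$$\mathrm{Ent}_\mu[g]=\rho[\mathsf e]+\mathrm{Ent}_\rho[M]\le\Big(1+\frac{1+2B\alpha}\lambda\Big)\rho[\mathsf e].$$
The log-Sobolev inequalities of the components finish the proof. ∎

#### 5.1.4 Proof of Proposition 3.4

**Part 1.** Since $C_P\le C_\Phi$, the variance decomposition and $|\nabla m|\le LD$ give $C_P(\mu)\le\beta+\alpha L^2$. Then use $C_\Phi\le\tau C_P$.

**Part 2.** Let $z_k=4^k$ for $k\ge1$. Choose a smooth nonincreasing function $c:\mathbb R\to(0,1]$ with $|c'|\le2$ and
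$$c(z_k^2)=e^{-z_k/2},\qquad c(z_k^2+1)=e^{-2z_k}.$$
These requirements are compatible because $2z_k=z_{k+1}/2$. With $\varphi$ the standard Gaussian density, set
$$p_y(x)=Z(y)^{-1}\varphi(x)\exp(-c(y)e^x).$$
Here $Z_0\le Z(y)\le1$, where $Z_0=\int\varphi(x)\exp(-e^x)\,dx>0$.

Each potential has second derivative at least 1, so $C_{LS}(P_y)\le1$ by the Bakry–Émery criterion. By Proposition 5.1, $C_\Phi(P_y)\lesssim1$ and $C_\Phi(\rho)\lesssim1$ for every admissible Φ. The score has variance at most $4P_y[e^{2x}]\le4e^2/Z_0$, so $\mathsf{Var}$ holds. Cauchy–Schwarz and the Poincaré inequality of $P_y$ then give $\mathsf{Exc}$.

Let $T(x)=\mu([x,\infty))$, and let $z=z_k$ with $k$ large. Splitting at $y=z^2$ gives
$$T(z)\le\rho((z^2,\infty))+Z_0^{-1}\exp(-e^{z/2})\le e^{-z^4/2}.\tag{7}$$
Restricting to $y\in[z^2+1,z^2+2]$ and $x\in[2z,2z+1]$ gives
$$T(2z)\ge e^{-e}\varphi(z^2+2)\,\varphi(2z+1)\ge e^{-z^4/2-5z^2}.\tag{8}$$

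Suppose that $\tau=\infty$ and $\mathsf F(\mu)\le F$ for some $F\in(0,\infty)$. For $a\ge z$, test with $\min\{(x-a)_+,\delta\}$. By (7),
$$\tfrac12z^4\delta^2\,T(a+\delta)\le F\,T(a).$$
Take $\delta=\sqrt{2eF}/z^2$, so that $T(a+\delta)\le T(a)/e$. Iterating gives
$$T(2z)\le\exp\big(-z^4/2-\lfloor z^3/\sqrt{2eF}\rfloor\big).$$
This contradicts (8) for large $k$. So $C_\Phi(\mu)=\infty$. As $\mu$ is a marginal of $\nu$, also $C_\Phi(\nu)=\infty$. ∎

#### 5.1.5 The implications used in Section 3.2.3

These implications are known; see [BE] for reverse functional inequalities and Wang's Harnack inequality. We include the short arguments.

Under $\mathsf{Var}(L)$, the vector $\sqrt{p_y}$ moves on the unit sphere of $L^2$ with speed at most $L/2$. Hence $\mathsf H(P_y,P_{y'})\le L|y-y'|/2$.

Under $\mathsf{MGF}(L)$, the entropy inequality gives, for positive $g$ and every $\delta>0$,
$$|\nabla_yP_y[g]|\le\delta\,\mathrm{Ent}_{P_y}[g]+\frac{L^2}{2\delta}P_y[g].$$
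Put $h=|y-y'|$, $y_t=y+t(y'-y)$ and $s_t=1+t/\lambda$. Apply this bound to $g^{s_t}$ with $\delta=1/(\lambda hs_t)$. The entropy terms cancel, leaving
$$\frac d{dt}\Big(\frac1{s_t}\log P_{y_t}[g^{s_t}]\Big)\ge-\frac{\lambda L^2h^2}2.$$
So $P_y[g]\le e^{\lambda L^2h^2/2}\|g\|_{L^{1+1/\lambda}(P_{y'})}$. By duality, $\mathsf R_{1+\lambda}(P_y\|P_{y'})\le(1+\lambda)L^2h^2/2$.

### 5.2 Proofs of Propositions 5.1 and 5.2

#### 5.2.1 Proof of Proposition 5.1

Write $\mathcal E=\pi[|\nabla f|^2]$, $\Psi=\theta^{-1}$ and $\omega=\Psi'>0$. The function $\omega=(1/\Phi'')^{1/2}\circ\Psi$ is locally Lipschitz, and $\omega'=\frac12(1/\Phi'')'\circ\Psi$ almost everywhere. Hence $\omega$ is concave.

In the variable $f=\theta(g)$, the Φ-Sobolev inequality reads $J^\Phi_\pi[\Psi(f)]\le\frac12C_\Phi\mathcal E$. Put $\Delta(u,u_0)=\mathrm{Br}(\Psi(u),\Psi(u_0))$. Direct calculation gives
$$J_\pi^\Phi[g]=\pi[\mathrm{Br}(g,\pi[g])]=\min_{t\in I}\pi[\mathrm{Br}(g,t)],\tag{9}$$
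$$\Delta(u,u_0)=\int_{u_0}^u\int_w^u\frac{\omega(z)}{\omega(w)}\,dz\,dw.\tag{10}$$

Linearizing around a constant gives $C_P\le C_\Phi$. Taking $t=\Psi(\pi[f])$ in (9) gives $C_\Phi\le\tau C_P$. We also have $C_P\le\mathsf F$, by splitting $f$ at a median.

**Step 1: $\mathsf S\asymp\mathsf F$.** Inequality (1) with $\chi=1_{f\ne0}$ gives $\mathsf F\lesssim\mathsf S$.

Conversely, let $\pi[f]=0$, so that $s^2:=\pi[f^2]\le\mathsf F\mathcal E$. This already handles $v\ge\frac14$. For $v<\frac14$, put $t=sv^{-1/4}$. Then $\pi(|f|>t)\le\sqrt v$, and
$$\pi[\chi f^2]\le2\pi[(|f|-t)_+^2]+2t^2v\le2\mathsf F\mathcal E\Big(\frac1{\ell(\sqrt v)}+\sqrt v\Big)\lesssim\frac{\mathsf F\mathcal E}{\ell(v)}.$$

**Step 2: $C_\Phi\lesssim\mathsf F$.** Let $f$ take values in a compact subinterval of $\theta(I)$, and assume $s^2:=\mathrm{Var}_\pi[f]>0$. That subinterval has length at least $2s$. So there is $u_0$ with
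$$|u_0-\pi[f]|\le s,\qquad[u_0-s,u_0+s]\subset\theta(I).$$
For $w$ between $u_0$ and $z$, concavity and positivity of $\omega$ give
$$\frac{\omega(z)}{\omega(w)}\le\frac{|z-u_0|+s}{|w-u_0|+s}.$$
With $x=|u-u_0|$, formula (10) and the definition of $\tau$ yield
$$\Delta(u,u_0)\le\min\big\{\tfrac\tau2x^2,\ x(x+s)\log(1+x/s)\big\}.$$

Put $X=|f-\pi[f]|$. For every $k\ge0$, it follows that $\Delta(f,u_0)\lesssim4^ks^2\ell(4^{-k})$ on $\{X<2^{k+2}s\}$.

For $k\ge1$, the function $\min\{(X-2^ks)_+,2^ks\}$ is nonzero with probability at most $4^{-k}$. Therefore
$$4^ks^2\ell(4^{-k})\,\pi(X\ge2^{k+1}s)\le\mathsf F\,\pi\big[|\nabla f|^21_{2^ks<X<2^{k+1}s}\big].$$
Summing over $k$ gives $\pi[\Delta(f,u_0)]\lesssim s^2+\mathsf F\mathcal E\lesssim\mathsf F\mathcal E$. Now apply (9).

**Step 3: $\mathsf F\lesssim C_\Phi$.** Define
$$\Theta(v)=\sup_{s_0\ne s_1}\frac{\mathrm{Br}(s_1,\,s_0+v(s_1-s_0))}{(\theta(s_1)-\theta(s_0))^2}.$$
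Let $\pi(f\ne0)\le v\le\frac12$ and $t>0$. Define $g$ by
$$\theta(g)=\theta(s_0)+\big(\theta(s_1)-\theta(s_0)\big)\min\{(|f|-t)_+/t,\,1\}.$$
The mean of $g$ lies between $s_0$ and $s_0+v(s_1-s_0)$, and $g=s_1$ on $\{|f|\ge2t\}$. Moreover, $\mathrm{Br}(s_1,\cdot)$ decreases as its argument approaches $s_1$. Thus (9) and the Φ-Sobolev inequality give
$$\Theta(v)\,t^2\pi(|f|\ge2t)\le\tfrac12C_\Phi\,\pi\big[|\nabla f|^21_{t<|f|<2t}\big].$$
Summing over $t=2^k$, $k\in\mathbb Z$, gives $\Theta(v)\pi[f^2]\le8C_\Phi\mathcal E$. Also $\pi[f^2]\le2\,\mathrm{Var}_\pi[f]\le2C_\Phi\mathcal E$. It therefore suffices to prove
$$\ell(v)\lesssim1+\Theta(v).\tag{11}$$

We may assume $v<\frac1{16}$. Fix $u_0\ne u$ in $\theta(I)$, and change variables affinely so that $u_0=0$ and $u=1$. By (10), this preserves the ratios defining $\tau$ and $\Theta$. The function $\omega$ is now positive and concave on $[0,1]$. Hence $q(w)=w/\omega(w)$ is nondecreasing.

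For $0<z\le\frac12$, this monotonicity gives
$$\int_0^{\sqrt vz}\omega\ge v\int_0^z\omega,\qquad\int_{z/2}^z\omega\ge\tfrac38z\,\omega(z).$$
Take $s_0,s_1$ corresponding to $0$ and $z$. By the first inequality, $s_0+v(s_1-s_0)$ corresponds to a point of $[0,\sqrt vz]$. By (10) and the second inequality,
$$\Theta(v)\ge\frac38\int_{\sqrt vz}^{z/2}\frac{q(w)}{q(z)}\frac{dw}w.\tag{12}$$

If $q(\sqrt vz)\ge q(z)/2$ for some $z\le\frac12$, then $\Theta(v)\ge\frac3{16}\log\frac1{2\sqrt v}$, and (11) follows.

Otherwise, a geometric series and (12) with $z=\frac12$ give
$$\int_0^{1/2}\frac{dw}{\omega(w)}\le2\int_{\sqrt v/2}^{1/2}q(w)\frac{dw}w\le\frac1{\omega(1/2)}\Big(\frac83\Theta(v)+\log2\Big).$$
By concavity, $\int_0^1\omega\le\omega(1/2)$, and $\omega(z)\le2\omega(w)$ for $\frac12\le w\le z\le1$. So (10) gives
$$\Delta(1,0)\le\tfrac83\Theta(v)+\log2+\tfrac14\le3\Theta(v)+1.$$
If this second alternative holds for every pair $u_0,u$, then $\tau\le6\Theta(v)+2$. So (11) holds in all cases. ∎

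#### 5.2.2 Proof of Proposition 5.2

Take a 1-Lipschitz curve of any duration $T$. Cut it at the times $u+jr\in(0,T)$, $j\in\mathbb Z$, and sum the hypothesis over the pieces. Each cut point is counted twice. Averaging over $u\in(0,r)$ gives
$$|m(\gamma_0)-m(\gamma_T)|\le a\big(D(\gamma_0)+D(\gamma_T)\big)+L\int_0^TD(\gamma_t)\,dt,\qquad L=a'+\frac{2a}r.$$
Define
$$G(y)=\inf\Big\{m(\gamma_T)+aD(\gamma_T)+L\int_0^TD(\gamma_t)\,dt\Big\},$$
where the infimum is over all $T\ge0$ and all 1-Lipschitz curves starting at $y$.

The preceding inequality gives $G\ge m-aD$, and $T=0$ gives $G\le m+aD$. Prefixing a segment gives $|G(y)-G(z)|\le L|y-z|\max_{[y,z]}D$. Hence $G$ is Lipschitz, and $|\nabla G|\le LD$ wherever it is differentiable. ∎
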